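\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large\textbf{The slowest clock that preserves the Berry-Ess\'een bound for least squares drift estimation of fractional Ornstein-Uhlenbeck processes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the process $dX_t=-\alpha X_tdt+dY_t$, $X_0=0$, $\alpha>0$, driven by $Y_t=\int_0^t(a'_s)^{-H}dB^H_{a_s}$. Here $B^H$ is a fractional Brownian motion with $H\in(\frac12,1)$, and $a$ is a deterministic $\mathcal C^1$ clock with $a'\ge1$. The exponential clock gives the fractional Ornstein-Uhlenbeck process of the second kind, for which Balde, Belfadli and Es-Sebaiy proved that the normalized least squares estimator of $\alpha$ is within Kolmogorov distance $O(1/\sqrt T)$ of the normal law. We show that no clock gives a better rate, and we determine how slowly the clock may run. For $H>\frac23$, the rate $1/\sqrt T$ forces $a_T\ge cT^{1/(3-3H)}$, and it forces exponential growth if $a$ is convex. A clock built on a Cantor-type set has $a_T\asymp T^{1/(3-3H)}$ and attains this rate when the estimator is normalized by exact moments. For every smaller power growth we find the exact order of the best possible rate. The lower bounds hold under any positive scaling of the estimation error, and their proof uses Cwikel's eigenvalue inequality.
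\end{abstract}

\section{Introduction}

Consider the Ornstein-Uhlenbeck process
\begin{equation}\label{model}
dX_t=-\alpha X_t\,dt+dY_t,\quad X_0=0,\qquad Y_t:=\int_0^t(a'_s)^{-H}dB^H_{a_s},
\end{equation}
where $\alpha>0$ and $B^H$ is a fractional Brownian motion (fBm) with Hurst parameter $H\in(\frac12,1)$. The function $a:[0,\infty)\to[0,\infty)$ is a \emph{clock}: it is deterministic, of class $\mathcal C^1$, and $a'>0$. The factor $(a')^{-H}$ compensates for the local speed, so $Y$ always looks like $B^H$ at small scales, and the clock governs its memory. The clock $a_t=t$ gives the fractional Ornstein-Uhlenbeck process (fOU) of the first kind. The clock $a_t=He^{t/H}$ gives the fOU of the second kind of \cite{KS}. Multiplying $a$ by a constant does not change the law of $Y$, so we assume $a'\ge1$ when we compare rates of growth.

Let $\widetilde\alpha_T$ denote the least squares estimator (LSE) of \cite{HN} and $\sigma_T$ its natural scale,
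\[
\widetilde\alpha_T=\alpha-\frac{\int_0^TX_t\,dY_t}{\int_0^TX_t^2\,dt},
\qquad
\sigma_T:=\frac{\big\|\int_0^TX_t\,dY_t\big\|_{L^2(\Omega)}}{E\int_0^TX_t^2\,dt},
\]
the stochastic integral being a Skorohod integral. With $\Phi$ the standard normal distribution function, put
\[
\Delta_T:=\sup_{z\in\R}\left|P\left(\frac{\alpha-\widetilde\alpha_T}{\sigma_T}\le z\right)-\Phi(z)\right|,
\qquad
\beta_T:=P(\widetilde\alpha_T\ge\alpha)-\frac12 .
\]
The number $\beta_T$ is the error at $z=0$. A lower bound for $\beta_T$ therefore bounds the Kolmogorov distance from below under every positive normalization, deterministic or random.

For the exponential clock, \cite{AM} proved a central limit theorem (CLT) for all $H\in(\frac12,1)$. \cite{BBE} then bounded the Kolmogorov distance by $C/\sqrt T$, with a constant multiple of $1/\sqrt T$ in place of $\sigma_T$. For the linear clock, by contrast, the CLT itself fails when $H>\frac34$ \citep{HNZ}.

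The theorem of \cite{BBE} thus obtains the classical rate by using an exponentially long stretch of fBm. We ask whether another clock gives a better rate, and how much of this growth is needed. The first answer is negative: $\beta_T\ge c/\sqrt T$ for all clocks and all $T\ge8$, with $c>0$ depending only on $\alpha$ and $H$. The second answer is the following table. It gives the slowest growth of $a_T$, among clocks with $a'\ge1$, that is compatible with $\Delta_T=O(1/\sqrt T)$.
\[
\begin{array}{l|ccc}
 & \frac12<H<\frac23 & H=\frac23 & \frac23<H<1\\[3pt]\hline
\text{all clocks}\rule{0pt}{15pt} & T & T\sqrt{\log T} & T^{1/(3-3H)}\\[2pt]
\text{convex clocks} & T & \text{exponential} & \text{exponential}
\end{array}
\]

We also find the cost of running more slowly. Let $H>\frac23$ and $1\le p\le\frac1{3-3H}$. Every clock with $a'\ge1$ and $a_T=O(T^p)$ satisfies $\beta_T\ge cR_p(T)$ for large $T$, and one such clock satisfies $\Delta_T\le CR_p(T)$, where
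\begin{equation}\label{Rp}
R_p(T):=\begin{cases}
T^{\frac32-6(1-H)p}, & \frac23<H<\frac34,\\[3pt]
T^{-\frac32(p-1)}\big(1+(4-3p)\log T\big)^{-3/2}, & H=\frac34,\\[3pt]
T^{-\frac{3(1-H)(p-1)}{6H-4}}, & \frac34<H<1.
\end{cases}
\end{equation}
In particular, for $H>\frac34$, growth $T^p$ with $p$ arbitrarily close to $1$ can restore the CLT. We show that no convex clock of polynomial growth can do so.

The extremal clocks of polynomial growth solve
\begin{equation}\label{ode}
a'_t=1+\frac1H\dist(a_t,\Lambda),\qquad a_0=0,
\end{equation}
for a closed set $\Lambda\subset[0,\infty)$. The choice $\Lambda=[0,\infty)$ gives the fOU of the first kind, and $\Lambda=\{0\}$ gives the fOU of the second kind. Our sets resemble an interval at small and at large scales, and a Cantor set in between. The clock spends a positive fraction of its time at unit speed on $\Lambda$ and crosses the gaps quickly.

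Let us review the related work. \cite{KP2} proved that the rate $1/\sqrt T$ is optimal for $H=\frac12$. For the fOU of the first kind, upper bounds for the LSE appear in \cite{CKL} and \cite{CG}, and \cite{TY} give an asymptotic expansion of a drift estimator for $H\in(\frac12,\frac34)$. \cite{CZ} treat a class of more general Gaussian noises. Bounds for moment estimators, covering both kinds of fOU, are found in \cite{SV}, \cite{EV} and \cite{EC}. The role of the third cumulant in optimal rates, and the threshold $H=\frac23$ for the quadratic variation of fBm, come from \cite{BBNP}, \cite{NP15} and \cite{NV}. Our Lemma \ref{skew} is a version of that principle for the LSE in Kolmogorov distance. Its lower bound quantifies the known fact that a positive Gaussian quadratic form lies below its mean with probability at least $\frac12$ (see \citealp{SB}). Lemma \ref{dyadic} is in the spirit of the trace ideal criteria of \cite{Lu}. We know of no earlier result relating the rate to the growth of the clock.

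Section 2 fixes the notation and recalls Cwikel's inequality. Section 3 proves the lower bounds and constructs the clocks that attain them.

\section{Preliminaries}

We refer to \cite{NP} for the Gaussian analysis used here. Put
\[
\gamma:=2H-1,\qquad \delta:=2-2H=1-\gamma,\qquad w:=a'\circ a^{-1}.
\]
The noise in (\ref{model}) is the Wiener integral $Y_t=\int_{a_0}^{a_t}w(x)^{-H}dB^H_x$. For bounded $\psi$ with compact support,
\begin{equation}\label{fbm}
E\Big(\int\psi\,dB^H\Big)^2=H\gamma\iint\frac{\psi(x)\psi(y)}{|x-y|^{\delta}}\,dx\,dy
=c_H\int_\R|\widehat\psi(\xi)|^2|\xi|^{-\gamma}d\xi .
\end{equation}
Hence the Hilbert space $\mathfrak H$ associated with $Y$ has the inner product
\begin{equation}\label{kernel}
\langle f,g\rangle_{\mathfrak H}=\iint f(s)g(t)r(s,t)\,ds\,dt,\qquad
r(s,t):=H\gamma\,\frac{(a'_sa'_t)^{\delta/2}}{|a_t-a_s|^{\delta}} .
\end{equation}
We write $I_1,I_2$ for the single and double Wiener integrals with respect to $Y$, so that $I_1(f)^2=I_2(f\otimes f)+\|f\|^2_{\mathfrak H}$. An element $h\in\mathfrak H^{\odot2}$ acts as a Hilbert-Schmidt operator on $\mathfrak H$. If $\lambda_j$ are its eigenvalues, then $I_2(h)=\sum_j\lambda_j(Z_j^2-1)$ with independent standard normal variables $Z_j$.

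The letters $c,C$ denote positive constants that may vary, and $A\asymp B$ means $cB\le A\le CB$. In statements about all clocks, these constants depend only on $\alpha$ and $H$. In asymptotic statements about a given clock, they may also depend on that clock. We always take $T\ge8$.

A clock is called \emph{regular} if $a'\ge1$ and $\log a'$ is Lipschitz with constant $1/H$. The linear clock, the exponential clock and all solutions of (\ref{ode}) are regular.

For $k\in\{2,3\}$ and $m\ge1$, let $G_k(m)$ equal $1$, $\log(em)$ or $m^{k\gamma-1}$ according as $k\gamma<1$, $k\gamma=1$ or $k\gamma>1$. Then $G_k(m)\asymp\sum_{1\le u\le m}u^{k\gamma-2}$. Set
\begin{equation}\label{Psi}
\Psi(m):=\frac{G_3(m)}{G_2(m)^{3/2}}=
\begin{cases}
1,& \frac12<H<\frac23,\\
\log(em),& H=\frac23,\\
m^{6H-4},& \frac23<H<\frac34,\\
\sqrt m\,(\log(em))^{-3/2},& H=\frac34,\\
\sqrt m,& \frac34<H<1.
\end{cases}
\end{equation}
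Note that $\Psi(2m)\asymp\Psi(m)$, and that $\Psi(m')\ge c\Psi(m)$ for $m'\ge m$. For $H>\frac23$, definition (\ref{Rp}) reads
\begin{equation}\label{eta}
R_p(T)=\frac{\Psi(T^\eta)}{\sqrt T},\qquad \eta:=\frac{2-3\delta p}{2-3\delta}\in[0,1].
\end{equation}

Finally, we state the result from spectral theory that we need; see also Corollary 2.2 of \cite{Fr}.

\begin{proposition}[\citealp{Cw}]\label{cwikel}
Let $q>2$, $f\in L^q(\R)$, and suppose that $\|g\|^q_{q,\infty}:=\sup_{u>0}u^q|\{|g|>u\}|<\infty$. Then the operator $f(x)g(-i\nabla)$ is compact on $L^2(\R)$, and its $j$th singular value is at most $C_q\|f\|_q\|g\|_{q,\infty}\,j^{-1/q}$.
\end{proposition}

\section{Optimal Berry-Ess\'een bounds for the LSE}

The solution of (\ref{model}) is $X_t=I_1(\phi_t)$, with $\phi_t(s):=e^{-\alpha(t-s)}1_{[0,t]}(s)$. Therefore
\[
\int_0^TX_t\,dY_t=I_2(h_T),\qquad h_T(s,t):=\tfrac12e^{-\alpha|t-s|}1_{[0,T]^2}(s,t).
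\]
As in \cite{BBE}, a direct integration gives
\begin{equation}\label{decomp}
h_T=\alpha\int_0^T\phi_t\otimes\phi_t\,dt+\tfrac12\,\phi_T\otimes\phi_T .
\end{equation}
So $h_T$ is a nonnegative trace class operator on $\mathfrak H$. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be its eigenvalues, and set
\[
S_k:=\sum_j\lambda_j^k,\qquad \kappa:=S_3/S_2^{3/2}\in(0,1],\qquad \lambda_*:=\tfrac12EX_T^2 .
\]
By (\ref{decomp}), $\lambda_*\le\lambda_1\le S_3^{1/3}$ and $\alpha E\int_0^TX_t^2dt=S_1-\lambda_*$. Since $S_2^2\le S_1S_3$, we get
\begin{equation}\label{basic}
\frac{\sqrt{S_2}}{S_1}\le\kappa,\qquad \frac{\lambda_*}{S_1}\le\kappa^{4/3},\qquad
\sigma_T=\frac{\alpha\sqrt{2S_2}}{S_1-\lambda_*}.
\end{equation}

The main results will follow from seven lemmas. The first two reduce the problem to the traces of a covariance matrix.

\begin{lemma}\label{skew}
For every clock, $c\kappa\le\beta_T\le\Delta_T\le C\kappa$, with absolute constants.
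\end{lemma}

\begin{proof}
We have $\beta_T=P(I_2(h_T)\le0)-\frac12$, so for the lower bound we may rescale the eigenvalues to have $S_2=1$. The characteristic function of $I_2(h_T)$ is $\rho(t)e^{-i\chi(t)}$, where
\[
\rho(t)=\prod_j(1+4\lambda_j^2t^2)^{-1/4},\qquad \chi(0)=0,\qquad
\chi'(t)=\sum_j\frac{4\lambda_j^3t^2}{1+4\lambda_j^2t^2}.
\]
On $(0,\infty)$ the function $\rho$ decreases and $\chi'$ increases. Thus $u(t):=\rho(t)/(t\chi'(t))$ decreases to $0$. On $[0,1]$ we have $\frac45\kappa t^2\le\chi'(t)\le4\kappa t^2$, so $(1-\cos\chi)u$ tends to $0$ at the origin. The inversion formula (see \citealp{Im}) and an integration by parts yield
\[
\pi\beta_T=\int_0^\infty\frac{\rho(t)\sin\chi(t)}{t}\,dt=\int_0^\infty(1-\cos\chi(t))\,(-u'(t))\,dt .
\]
The last integrand is nonnegative, and $\kappa/30\le\chi\le4/3$ on $[\frac12,1]$. Also $u(1)\le\frac12u(\frac12)$ and $u(\frac12)\ge2e^{-1/4}/\kappa$. Hence
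\[
\pi\beta_T\ge\big(1-\cos(\kappa/30)\big)e^{-1/4}/\kappa\ge c\kappa .
\]

For the upper bound we may assume $\kappa\le1/36$. The variable $F:=I_2(h_T)/\sqrt{2S_2}$ is a sum of independent terms, so the classical Berry-Ess\'een theorem gives $\sup_z|P(F\le z)-\Phi(z)|\le C\kappa$. By (\ref{decomp}),
\[
\frac{\alpha-\widetilde\alpha_T}{\sigma_T}=\frac{F}{1+\varepsilon F-\zeta},\qquad
\varepsilon:=\frac{\sqrt{2S_2}}{S_1-\lambda_*},\qquad
\zeta:=\frac{X_T^2/2-\lambda_*}{S_1-\lambda_*},
\]
and the denominator is almost surely positive. From (\ref{basic}), $\varepsilon\le3\kappa$ and $E|\zeta|^3\le C\kappa^4$. In particular $P(|\zeta|>\kappa)\le C\kappa$.

Let $|z|\le\kappa^{-1/2}$, so that $\varepsilon|z|\le\frac12$. The ratio above is at most $z$ exactly when $F\le z(1-\zeta)/(1-\varepsilon z)$. On $\{|\zeta|\le\kappa\}$ this threshold lies between the numbers $z_\pm:=(z\pm\kappa|z|)/(1-\varepsilon z)$. They have the sign of $z$, and they satisfy $|z_\pm|\ge|z|/2$ and $|z_\pm-z|\le6\kappa(|z|+z^2)$. Therefore
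\[
|\Phi(z_\pm)-\Phi(z)|\le C\kappa(|z|+z^2)e^{-z^2/8}\le C\kappa .
\]
This bounds the error for $|z|\le\kappa^{-1/2}$. The other values of $z$ follow by monotonicity, because $\Phi(-\kappa^{-1/2})\le\kappa$.
\end{proof}

Divide $[0,T]$ into $n:=\lfloor T\rfloor$ consecutive cells $U_1,\dots,U_n$ of length $T/n\in[1,2]$. Let
\[
\Gamma_{ij}:=\int_{U_i}\int_{U_j}r(s,t)\,ds\,dt
\]
be the covariance matrix of the increments of $Y$ over the cells. Denote its eigenvalues by $\mu_1\ge\dots\ge\mu_n$, and put $\tau_k:=\tr\Gamma^k$.

\begin{lemma}\label{matrix}
For every clock, $S_k\asymp\tau_k$ for $1\le k\le4$. Consequently,
\begin{equation}\label{rate}
\beta_T\asymp\Delta_T\asymp\tau_3/\tau_2^{3/2}.
\end{equation}
Moreover,
\begin{equation}\label{eigen}
\mu_j\le C(T/j)^\gamma,\qquad 1\le j\le n .
\end{equation}
\end{lemma}

\begin{proof}
With $t_{2k+1}=t_1$,
\[
S_k=\int_{[0,T]^{2k}}\prod_{l=1}^kh_T(t_{2l-1},t_{2l})\,r(t_{2l},t_{2l+1})\,dt_1\cdots dt_{2k}.
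\]
On $U_i\times U_j$ we have $h_T\asymp\Sigma_{ij}:=x^{|i-j|}$, where $x=e^{-\alpha T/n}\le e^{-\alpha}$. Since $r\ge0$, this gives $S_k\asymp\tr(\Sigma\Gamma)^k$. The spectrum of the Toeplitz matrix $\Sigma$ lies in $[\frac{1-x}{1+x},\frac{1+x}{1-x}]$, the range of its symbol. By the min-max principle, the $j$th eigenvalue of $\Gamma^{1/2}\Sigma\Gamma^{1/2}$ is thus comparable to $\mu_j$. Hence $S_k\asymp\tau_k$, and (\ref{rate}) follows from Lemma \ref{skew}.

For (\ref{eigen}), take $q=2/\gamma>2$, $f=w^{-\gamma/2}1_{[a_0,a_T]}$, $g(\xi)=|\xi|^{-\gamma/2}$ and $V=f(x)g(-i\nabla)$. Then $\|g\|_{q,\infty}<\infty$ and, whatever the clock,
\[
\|f\|_q^q=\int_{a_0}^{a_T}\frac{dx}{w(x)}=T .
\]
The functions $\psi_i=(n/T)^{1/2}w^{-1/2}1_{a(U_i)}$ are orthonormal in $L^2(\R)$. The increment of $Y$ over $U_i$ equals $(T/n)^{1/2}\int f\psi_i\,dB^H$. By (\ref{fbm}), $\Gamma_{ij}=c_H(T/n)\langle VV^*\psi_i,\psi_j\rangle$. So $\Gamma$ is a compression of $c_H(T/n)VV^*$, and Proposition \ref{cwikel} gives (\ref{eigen}).
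\end{proof}

A clock could make the ratio in (\ref{rate}) small by making $\tau_2$ large. The bound (\ref{eigen}) limits this effect.

\begin{lemma}\label{transfer}
Suppose that $\tau_3\ge c_0TG_3(m)$ for some $m\ge1$ and $c_0>0$. Then $\beta_T\ge c\Psi(m)/\sqrt T$, where $c$ depends only on $\alpha$, $H$ and $c_0$.
\end{lemma}

\begin{proof}
If $H<\frac34$, then (\ref{eigen}) gives $\tau_2\le CT$, and we conclude by (\ref{rate}). If $H\ge\frac34$, choose $M\ge m$ such that $\tau_3=c_0TM^{3\gamma-1}$. Separating the eigenvalues above and below $M^\gamma$, we obtain
\[
\tau_2\le M^{-\gamma}\tau_3+\sum_{j\le n}\min(M^\gamma,\mu_j)^2
\le c_0TM^{2\gamma-1}+C\int_0^T\min(M,T/x)^{2\gamma}dx\le CTG_2(M).
\]
Hence $\tau_3/\tau_2^{3/2}\ge c\Psi(M)/\sqrt T\ge c\Psi(m)/\sqrt T$.
\end{proof}

We measure a clock by two quantities. The first is the ratio of its mean speed to its minimal speed,
\[
v_T:=\frac{a_T-a_0}{T\min_{[0,T]}a'}\ge1 .
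\]
The second, $L_T\in[0,\infty]$, is the total variation of $\log a'$ on $[T/2,T]$. For a convex clock, $L_T=\log(a'_T/a'_{T/2})$.

\begin{lemma}\label{windows}
For every clock, $\tau_3\ge cTv_T^{-3\delta}G_3(T)$. If $m:=T/(1+L_T)\ge1$, then also $\tau_k\ge cTG_k(m)$ for $k=2,3$.
\end{lemma}

\begin{proof}
For an integer $1\le u\le T/8$, let $\mathcal W_u$ be the family of all unions of $u$ consecutive cells contained in $[T/2,T]$. It has at least $T/4$ members, and each cell belongs to at most $u$ of them. If $U_i,U_j\subset W\in\mathcal W_u$, then (\ref{kernel}) gives
\[
\Gamma_{ij}\ge c\,x_W^{-\delta},\qquad x_W:=|a(W)|/\min_Wa' .
\]
In the expansion $\tau_k=\sum\Gamma_{i_1i_2}\cdots\Gamma_{i_ki_1}$, keep only the terms with $i_1\le\dots\le i_k$ for which $U_{i_1}$ and $U_{i_k}$ are the end cells of such a window. For $k=2,3$ this yields
\begin{equation}\label{win}
\tau_k\ge c\sum_{u\le T/8}u^{k-2}\sum_{W\in\mathcal W_u}x_W^{-k\delta}.
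\end{equation}
The mean of $x_W$ over $\mathcal W_u$ is at most $4uv_T$. By Jensen's inequality, the inner sum is at least $cT(uv_T)^{-k\delta}$. Since $k-2-k\delta=k\gamma-2$, the first assertion follows.

Next, $x_W\le2ue^{L(W)}$, where $L(W)$ is the variation of $\log a'$ on $W$. The mean of $L(W)$ over $\mathcal W_u$ is at most $4uL_T/T$, and this is at most $4$ when $u\le m$. For such $u$, Jensen's inequality bounds the inner sum in (\ref{win}) below by $cTu^{-k\delta}$. Summing over $u\le\min(m,T/8)$ proves the second assertion.
\end{proof}

We turn to upper bounds. The next lemma, together with (\ref{rate}), gives the order of $\Delta_T$ for every regular clock. Fix an integer $b\ge2$. For $j\ge0$, let $\mathcal Q_j$ be the family of intervals $[lb^j,(l+1)b^j]$, $l\in\mathbb Z$, which we call intervals of level $j$. Put
\[
\nu(dx):=w(x)^{-\gamma}dx,\qquad \nu_j(Q):=\nu\big(Q\cap[a_0,a_T]\cap\{w\le b^j\}\big).
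\]

\begin{lemma}\label{dyadic}
For every regular clock, $\tau_1\asymp T$ and $\tau_2\ge cT$. Moreover, with constants that may also depend on $b$,
\begin{equation}\label{formula}
\tau_k\asymp\sum_{j\ge0}b^{-k\delta j}\sum_{Q\in\mathcal Q_j}\nu_j(Q)^k,\qquad k=2,3 .
\end{equation}
\end{lemma}

\begin{proof}
Let $d(x,y):=|x-y|+w(x)+w(y)\ge2$. We claim that
\[
\Gamma_{ij}\asymp(a'_sa'_t)^{\delta/2}\,d(a_s,a_t)^{-\delta}\qquad\text{for all }s\in U_i,\ t\in U_j .
\]
Indeed, $a'$ varies by a bounded factor on two adjacent cells. If $|i-j|\le1$, then $r(s,t)\asymp|t-s|^{-\delta}$, and both sides are of order $1$. If $j\ge i+2$, then
\[
a_t-a_s\asymp|a(U_{i+1}\cup\dots\cup U_{j-1})|\ge c(a'_s+a'_t),
\]
and the claim follows from (\ref{kernel}). In particular $\Gamma_{ii}\asymp1$, which gives the first two assertions. The change of variable $x=a_t$ now yields, with all integrals over $[a_0,a_T]$,
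\[
\tau_2\asymp\iint\frac{\nu(dx)\nu(dy)}{d(x,y)^{2\delta}},\qquad
\tau_3\asymp\iiint\frac{\nu(dx)\nu(dy)\nu(dz)}{\big(d(x,y)d(y,z)d(x,z)\big)^{\delta}} .
\]

Write the right side of (\ref{formula}) as an integral with respect to $\nu^{\otimes k}$. A $k$-tuple contributes at level $j$ only if $d\le3b^j$ for each of its pairs. Its total contribution is thus at most $C(\max d)^{-k\delta}$. So the right side of (\ref{formula}) is at most $C\tau_k$.

Conversely, let $M_j(y):=\nu\{x\in[a_0,a_T]:d(x,y)\le b^j\}$. We show that
\begin{equation}\label{balls}
\tau_k\le C\sum_{j\ge0}b^{-k\delta j}\int M_j(y)^{k-1}\nu(dy).
\end{equation}
For $k=2$, it suffices to split according to the size of $d(x,y)$. For $k=3$, symmetry lets us assume $d(x,y)\le d(y,z)\le d(x,z)$. The integrand is then at most $d(x,y)^{-\delta}d(y,z)^{-2\delta}$. With $m_j:=b^{-3\delta j/2}M_j(y)$, the integral in $x$ and $z$ is at most
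\[
C\sum_{i\le j}b^{-\delta i}M_i(y)\,b^{-2\delta j}M_j(y)=C\sum_{i\le j}b^{-\delta(j-i)/2}m_im_j\le C\sum_jm_j^2 ,
\]
which proves (\ref{balls}). Finally, $M_j(y)=0$ unless $w(y)\le b^j$. For $y\in Q\in\mathcal Q_j$ we have $M_j(y)\le\nu_j(Q^-)+\nu_j(Q)+\nu_j(Q^+)$, where $Q^\pm$ are the neighbours of $Q$. By H\"older's inequality, $\int M_j^{k-1}d\nu\le C\sum_{Q\in\mathcal Q_j}\nu_j(Q)^k$.
\end{proof}

\begin{lemma}\label{cantor}
Let $H>\frac23$ and $1\le p\le\frac1{3-3H}$, and let $\eta$ be given by (\ref{eta}). There is a regular clock, depending only on $H$ and $p$, such that for large $T$,
\[
a_T\asymp T^p,\qquad \tau_3\le CTG_3(T^\eta),\qquad \tau_2\ge cTG_2(T^\eta).
\]
For $H=\frac23$, there is a regular clock with $a_T\asymp T\sqrt{\log T}$ for which the last two bounds hold with $\eta=0$.
\end{lemma}

\begin{proof}
\emph{Construction.} Choose integers $b,g$ with $b^\delta<g<b^{3\delta/2}$, and write $g=b^D$. Since $\delta\le\frac23$, we have $2\le g<b$. For integers $N\ge0$, put
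\begin{align*}
J_N&=\lfloor N\eta/p\rfloor, & K_N&=\Big\lfloor N\,\frac{1-1/p}{1-D}\Big\rfloor &&\text{if }H>\tfrac23,\\
J_N&=0, & K_N&=\min\Big(N,\Big\lfloor\frac{\log(N+1)}{2\log(b/g)}\Big\rfloor\Big) &&\text{if }H=\tfrac23 .
\end{align*}
Then $J_N+K_N\le N$. In the first case this holds because $1-\eta/p=(1-1/p)/(1-3\delta/2)$ and $D<3\delta/2$.

Let $A_N=[b^N,b^{N+1}]$. Define $\Lambda$ as the union of $[0,1]$ and of the following unit intervals. For each $N\ge0$ and each integer $l\in[b^N,b^{N+1})$ with base $b$ expansion $l=\sum_il_ib^i$, include $[l,l+1]$ if
\[
l_i<g\qquad\text{for all } J_N\le i<J_N+K_N .
\]
Let $a$ solve (\ref{ode}), so that $w(x)=1+\dist(x,\Lambda)/H$. Put
\[
T_N:=|A_N\cap\Lambda|=(b-1)b^N(g/b)^{K_N}.
\]
Then $T_N\asymp b^{N/p}$ if $H>\frac23$, and $T_N\asymp b^N/\sqrt{N+1}$ if $H=\frac23$. In both cases,
\begin{equation}\label{param}
\sum_{i\le N}T_i\asymp T_N\asymp T_{N+1},\qquad b^{J_N}\asymp T_N^\eta,\qquad (g/b)^{2K_N}G_3(b^N)\asymp G_3(T_N^\eta).
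\end{equation}
In the last relation, both sides are of order $T_N^{2-3\delta p}$ if $H>\frac23$, and of order $1$ if $H=\frac23$.

\emph{Growth of the clock.} Call $Q\in\mathcal Q_j$ occupied if $|Q\cap\Lambda|>0$, and empty otherwise. For $j\le N$, every occupied interval $Q\subset A_N$ of level $j$ has
\[
|Q\cap\Lambda|=\ell_j:=b^j(g/b)^{\min((j-J_N)_+,\,K_N)}\ge g^j ,
\]
and there are $T_N/\ell_j$ of them. On an empty interval $Q$ of level $j$ we have $w\ge\dist(\cdot,\partial Q)$, so
\begin{equation}\label{empty}
\nu(Q)\le Cb^{\delta j}.
\end{equation}
An occupied interval $Q\subset A_N$ of level $j$ is the union of $Q\cap\Lambda$ and of its maximal empty subintervals. Each of the latter has an occupied parent, so at most $b\ell_j/\ell_{i+1}\le b\ell_jg^{-i}$ of them have level $i$. Since $b^\delta<g$,
\begin{equation}\label{full}
\nu(Q)\le\ell_j\Big(1+C\sum_{i\ge0}(b^\delta/g)^i\Big)\le C|Q\cap\Lambda| .
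\end{equation}
The only other occupied intervals are the initial ones, $[0,b^j]$. Summing over the blocks $A_N$ shows that they satisfy $\nu(Q)\le C|Q\cap\Lambda|$ too. They also satisfy $|Q\cap\Lambda|\ge g^j$, because $T_{j-1}\ge(b-1)g^{j-1}$ for $j\ge1$.

The time needed to cross $A_N$ is $\int_{A_N}dx/w$. It lies between $T_N$ and $\nu(A_N)\le CT_N$. From now on let $N\ge1$ be such that $a_T\in A_N$. Then $T\asymp T_N$ by (\ref{param}), which gives the stated growth of $a_T$.

\emph{Upper bound for $\tau_3$.} We use (\ref{formula}). If $Q\in\mathcal Q_j$ is empty and $\nu_j(Q)>0$, then $\dist(Q,\Lambda)<b^j$, so $Q$ has an occupied neighbour. At a level $j\le N+1$, the number of these empty intervals is therefore at most three times the number of occupied intervals in $[0,b^{N+1}]$. Each contributes at most $C$ by (\ref{empty}), while every occupied interval has $b^{-\delta j}|Q\cap\Lambda|\ge1$. The levels $j>N+1$ add a geometric series, bounded by $Cb^{-3\delta(N+1)}\nu([0,b^{N+1}])^3$. With (\ref{full}), we conclude that
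\begin{equation}\label{occ}
\tau_3\le C\sum_{j\le N+1}\ \sum_{Q\in\mathcal Q_j,\ Q\subset[0,b^{N+1}]}b^{-3\delta j}|Q\cap\Lambda|^3 .
\end{equation}

The intervals contained in $A_N$ contribute $T_N\sum_{j\le N}\ell_j^2b^{-3\delta j}$ to this sum. The summand equals $b^{(3\gamma-1)j}$ for $j\le J_N$. It then decreases geometrically, with ratio $g^2b^{-3\delta}<1$, until $j=J_N+K_N$. After that it equals $(g/b)^{2K_N}b^{(3\gamma-1)j}$. By (\ref{param}), the contribution of $A_N$ is at most
\[
CT_N\Big(G_3(b^{J_N})+(g/b)^{2K_N}G_3(b^N)\Big)\le CT_NG_3(T_N^\eta).
\]
The same bound holds for each earlier block $A_i$. The initial interval $[0,b^{i+1}]$ contributes at most $CT_i^3b^{-3\delta i}$, which is of the order of the level $i$ term of $A_i$, and $[0,1]$ contributes $1$. Summing over $i\le N$ in (\ref{occ}) gives $\tau_3\le CTG_3(T^\eta)$.

\emph{Lower bound for $\tau_2$.} In (\ref{formula}), keep only the occupied intervals in $A_{N-1}$ of level $j\le J_{N-1}$. They are contained in $\Lambda$, where $w=1$. Hence
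\[
\tau_2\ge cT_{N-1}\sum_{j\le J_{N-1}}b^{(2\gamma-1)j}\ge cTG_2(T^\eta).\qedhere
\]
\end{proof}

\begin{lemma}\label{convex}
Let $0<\theta\le1$. The clock given by $a_0=0$ and $\log a'_t=(1+t)^\theta/H$ is convex and regular. For large $T$ it satisfies $\log a_T\asymp T^\theta$ and $\Delta_T\le C\Psi(T^{1-\theta})/\sqrt T$.
\end{lemma}

\begin{proof}
Only the last bound needs an argument. Put $m=T^{1-\theta}$. For $0\le s<t\le T$, let $x=\frac12\log(a'_t/a'_s)$, so that $x\ge c(t-s)/m$. Since $\log a'$ is concave,
\[
a_t-a_s\ge(t-s)\sqrt{a'_sa'_t}\;\frac{\sinh x}{x}.
\]
By (\ref{kernel}), this gives $\Gamma_{ij}\le C(1+|i-j|)^{-\delta}e^{-c|i-j|/m}$. Order the three indices in $\tau_3$, and sum over the middle one using $\sum_{l=1}^u(l(u+1-l))^{-\delta}\le Cu^{1-2\delta}$. We obtain
\[
\tau_3\le CT\sum_{u\ge1}u^{3\gamma-2}e^{-cu/m}\le CTG_3(m).
\]
On the other hand, $\tau_2\ge cTG_2(m)$. For $\theta<1$ this follows from Lemma \ref{windows}, since $L_T\asymp T^\theta$. For $\theta=1$ it follows from Lemma \ref{dyadic}. Now apply (\ref{rate}).
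\end{proof}

We can now state the main results. The first assumes nothing about the clock beyond $a\in\mathcal C^1$ and $a'>0$.

\begin{theorem}\label{lower}
Let $H\in(\frac12,1)$ and $\alpha>0$, and let $\Psi$ be given by (\ref{Psi}). There is $c>0$, depending only on $\alpha$ and $H$, such that for every clock and every $T\ge8$,
\begin{equation}\label{low1}
\beta_T\ge\frac c{\sqrt T}\qquad\text{and}\qquad
\beta_T\ge\frac c{\sqrt T}\,\Psi\Big(1\vee\frac T{1+L_T}\Big).
\end{equation}
Moreover,
\begin{equation}\label{low2}
\beta_T\ge\frac c{\sqrt T}\,\Psi\Big(1\vee Tv_T^{-\frac{3-3H}{3H-2}}\Big)\quad\text{if }H>\tfrac23,
\qquad
\beta_T\ge\frac{c\log T}{v_T^2\sqrt T}\quad\text{if }H=\tfrac23 .
\end{equation}
\end{theorem}

\begin{proof}
H\"older's inequality gives $\tau_2\le n^{1/3}\tau_3^{2/3}$. With (\ref{rate}), this proves the first bound. It also covers the cases where the argument of $\Psi$ equals $1$. The other cases follow from Lemmas \ref{transfer} and \ref{windows}. For (\ref{low2}) with $H>\frac23$, use that $v_T^{-3\delta}G_3(T)=m^{3\gamma-1}$ for $m=Tv_T^{-(3-3H)/(3H-2)}$. For $H=\frac23$, combine Lemma \ref{windows} with (\ref{rate}) and the bound $\tau_2\le CT$ from (\ref{eigen}).
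\end{proof}

The second theorem shows that these bounds are attained.

\begin{theorem}\label{sharp}
Let $\alpha>0$. The following statements hold for all large $T$.
\begin{enumerate}
\item[(i)] Let $H\in(\frac23,1)$ and $1\le p\le\frac1{3-3H}$. Every clock with $a'\ge1$ and $a_T=O(T^p)$ satisfies $\beta_T\ge cR_p(T)$. There is a regular clock, independent of $\alpha$, with $a_T\asymp T^p$ and $\Delta_T\asymp R_p(T)$.
\item[(ii)] Let $H\in(\frac12,1)$ and $0<\theta\le1$. Every convex clock with $\log a_T=O(T^\theta)$ satisfies $\beta_T\ge c\Psi(T^{1-\theta})/\sqrt T$. There is a convex regular clock with $\log a_T\asymp T^\theta$ and $\Delta_T\asymp\Psi(T^{1-\theta})/\sqrt T$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), $v_T\le CT^{p-1}$, so $Tv_T^{-(3-3H)/(3H-2)}\ge cT^\eta$. The lower bound follows from (\ref{low2}) and (\ref{eta}). The matching upper bound follows from Lemma \ref{cantor} and (\ref{rate}). In (ii), convexity gives $L_T\le\log(a_{T+1}/a'_0)\le CT^\theta$, and we apply (\ref{low1}) and Lemma \ref{convex}.
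\end{proof}

The last theorem identifies the slowest clocks that keep the rate of \cite{BBE}.

\begin{theorem}\label{slowest}
Let $\alpha>0$.
\begin{enumerate}
\item[(i)] If $H\in(\frac12,\frac23)$, then $\Delta_T\asymp1/\sqrt T$ for every regular clock.
\item[(ii)] Let $H\in[\frac23,1)$. If $a'\ge1$ and $\beta_T=O(1/\sqrt T)$, then for large $T$,
\[
a_T\ge cT^{1/(3-3H)}\quad\text{if }H>\tfrac23,\qquad a_T\ge cT\sqrt{\log T}\quad\text{if }H=\tfrac23 .
\]
In each case there is a regular clock of exactly this order of growth for which $\Delta_T\asymp\sigma_T\asymp1/\sqrt T$.
\item[(iii)] Let $H\in[\frac23,1)$, and let $a$ be convex. If $\beta_T=O(1/\sqrt T)$, then $a_T\ge e^{cT}$ for large $T$. If $a$ has at most polynomial growth, then $\limsup_{T\to\infty}\sqrt T\beta_T/\Psi(T)>0$. In the latter case, for $H>\frac34$, no positive scaling of $\alpha-\widetilde\alpha_T$ converges in law to the standard normal distribution.
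\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $3\gamma<1$, so (\ref{eigen}) gives $\tau_3\le CT$. Lemma \ref{dyadic} gives $\tau_2\ge cT$. We conclude by (\ref{rate}) and (\ref{low1}).

(ii) Since $\Psi(m)\to\infty$, (\ref{low2}) forces $v_T\ge cT^{(3H-2)/(3-3H)}$ if $H>\frac23$, and $v_T\ge c\sqrt{\log T}$ if $H=\frac23$. As $a_T\ge Tv_T$, the lower bounds follow. For the examples, take $\eta=0$ in Lemma \ref{cantor}. Then $\tau_1\asymp T$, $\tau_3\le CT$ and $cT\le\tau_2\le(\tau_1\tau_3)^{1/2}\le CT$. Thus $\Delta_T\asymp1/\sqrt T$ by (\ref{rate}) and (\ref{low1}), and $\sigma_T\asymp1/\sqrt T$ by (\ref{basic}).

(iii) If $\beta_T=O(1/\sqrt T)$, then (\ref{low1}) forces $L_T\ge cT$ for large $T$. Hence $a_{T+1}\ge a'_T\ge a'_0e^{cT}$. If $a$ has polynomial growth, then $\sum_{k=1}^KL_{2^k}=\log(a'_{2^K}/a'_1)=O(K)$. So $L_T$ is bounded along a sequence tending to infinity, and (\ref{low1}) applies along it. For $H>\frac34$ we have $\Psi(T)=\sqrt T$, so $\beta_T$ does not tend to $0$.
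\end{proof}

\begin{remark}
The upper bounds use the normalization $\sigma_T$. We do not claim that $\sqrt T\sigma_T$ converges for the clocks of Theorem \ref{slowest}(ii). For $H\ge\frac34$ and $p<\frac1{3-3H}$, the clocks of Theorem \ref{sharp}(i) have $\sqrt T\sigma_T\to\infty$, by (\ref{basic}) and Lemma \ref{cantor}.
\end{remark}

\begin{remark}
The inequality of \cite{KP1}, on which \cite{BBE} rely, would not give Theorem \ref{slowest}(ii) for $H>\frac23$. It contains a contraction term of order $\sqrt{S_4}/S_2$. For the critical clock, $S_2\asymp T$ and $\mu_1\ge n\min_{i,j}\Gamma_{ij}\ge cTa_T^{-\delta}\ge cT^{1/3}$. So this term is at least $cT^{-1/3}$.
\end{remark}

\begin{remark}
For $H=\frac23$ and $a_t=t$, the estimates (\ref{rate}), (\ref{eigen}), (\ref{low2}) and $\tau_2\ge cT$ give $\Delta_T\asymp\log T/\sqrt T$. The usual bound for the third cumulant, through the sum of the $\frac32$-powers of the covariances, yields $\log^2T$ in place of $\log T$ (see, for example, \citealp{EC}). That bound is not sharp here.
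\end{remark}

\begin{thebibliography}{99}

\bibitem[Azmoodeh and Morlanes(2015)]{AM} Azmoodeh, E. and Morlanes, J. I. (2015). Drift parameter estimation for fractional Ornstein-Uhlenbeck process of the second kind. \emph{Statistics} 49, 1--18.

\bibitem[Balde et al.(2020)]{BBE} Balde, M. F., Belfadli, R. and Es-Sebaiy, K. (2020). Berry-Ess\'een bound for drift estimation of fractional Ornstein Uhlenbeck process of second kind. arXiv:2005.08397.

\bibitem[Bierm\'e et al.(2012)]{BBNP} Bierm\'e, H., Bonami, A., Nourdin, I. and Peccati, G. (2012). Optimal Berry-Esseen rates on the Wiener space: the barrier of third and fourth cumulants. \emph{ALEA} 9, 473--500.

\bibitem[Chen and Gu(2022)]{CG} Chen, Y. and Gu, X. (2022). An improved Berry-Ess\'een bound of least squares estimation for fractional Ornstein-Uhlenbeck processes. arXiv:2210.00420.

\bibitem[Chen et al.(2018)]{CKL} Chen, Y., Kuang, N. and Li, Y. (2018). Berry-Esseen bound for the parameter estimation of fractional Ornstein-Uhlenbeck processes. arXiv:1806.01487.

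\bibitem[Chen and Zhou(2020)]{CZ} Chen, Y. and Zhou, H. (2020). Parameter estimation for an Ornstein-Uhlenbeck process driven by a general Gaussian noise. arXiv:2002.09641.

\bibitem[Cwikel(1977)]{Cw} Cwikel, M. (1977). Weak type estimates for singular values and the number of bound states of Schr\"odinger operators. \emph{Ann. of Math.} 106, 93--100.

\bibitem[Es-Sebaiy and Chen(2026)]{EC} Es-Sebaiy, K. and Chen, Y. (2026). New Berry-Esseen bounds for parameter estimation of Gaussian processes observed at high frequency. arXiv:2603.05163.

\bibitem[Es-Sebaiy and Viens(2016)]{EV} Es-Sebaiy, K. and Viens, F. (2016). Optimal rates for parameter estimation of stationary Gaussian processes. arXiv:1603.04542.

\bibitem[Frank(2012)]{Fr} Frank, R. L. (2012). Cwikel's theorem and the CLR inequality. arXiv:1206.3325.

\bibitem[Hu and Nualart(2010)]{HN} Hu, Y. and Nualart, D. (2010). Parameter estimation for fractional Ornstein-Uhlenbeck processes. \emph{Statist. Probab. Lett.} 80, 1030--1038.

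\bibitem[Hu et al.(2019)]{HNZ} Hu, Y., Nualart, D. and Zhou, H. (2019). Parameter estimation for fractional Ornstein-Uhlenbeck processes of general Hurst parameter. \emph{Stat. Inference Stoch. Process.} 22, 111--142.

\bibitem[Imhof(1961)]{Im} Imhof, J. P. (1961). Computing the distribution of quadratic forms in normal variables. \emph{Biometrika} 48, 419--426.

\bibitem[Kaarakka and Salminen(2011)]{KS} Kaarakka, T. and Salminen, P. (2011). On fractional Ornstein-Uhlenbeck processes. \emph{Commun. Stoch. Anal.} 5, 121--133.

\bibitem[Kim and Park(2017a)]{KP1} Kim, Y. T. and Park, H. S. (2017a). Optimal Berry-Esseen bound for statistical estimations and its application to SPDE. \emph{J. Multivariate Anal.} 155, 284--304.

\bibitem[Kim and Park(2017b)]{KP2} Kim, Y. T. and Park, H. S. (2017b). Optimal Berry-Esseen bound for an estimator of parameter in the Ornstein-Uhlenbeck process. \emph{J. Korean Statist. Soc.} 46, 413--425.

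\bibitem[Luecking(1987)]{Lu} Luecking, D. H. (1987). Trace ideal criteria for Toeplitz operators. \emph{J. Funct. Anal.} 73, 345--368.

\bibitem[Neufcourt and Viens(2016)]{NV} Neufcourt, L. and Viens, F. (2016). A third-moment theorem and precise asymptotics for variations of stationary Gaussian sequences. \emph{ALEA} 13, 239--264.

\bibitem[Nourdin and Peccati(2012)]{NP} Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

\bibitem[Nourdin and Peccati(2015)]{NP15} Nourdin, I. and Peccati, G. (2015). The optimal fourth moment theorem. \emph{Proc. Amer. Math. Soc.} 143, 3123--3133.

\bibitem[Sottinen and Viitasaari(2016)]{SV} Sottinen, T. and Viitasaari, L. (2016). Parameter estimation for the Langevin equation with stationary-increment Gaussian noise. arXiv:1603.00390.

\bibitem[Sz\'ekely and Bakirov(2003)]{SB} Sz\'ekely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126, 184--202.

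\bibitem[Tudor and Yoshida(2024)]{TY} Tudor, C. A. and Yoshida, N. (2024). Asymptotic expansion of the drift estimator for the fractional Ornstein-Uhlenbeck process. arXiv:2403.00967.

\end{thebibliography}

\end{document}
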